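\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{Vol}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Div}{div}

\title{On the Equivalence of the Total Variation and Convex Set Distances for $s$-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how well convex sets distinguish two $s$-concave probability measures on $\R^n$. For $-1 \leq s \leq 0$ and $n \geq 7$, the smallest convex set distance $d_C$ between two such measures at total variation distance at least $\tau \in (0,1)$ is, up to universal factors,
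$$ \min\left\{1, \frac{1}{\sqrt{n+n^2|s|}} \log\frac{1}{1-\tau^2}\right\}. $$
For log-concave measures we obtain $d_{TV} \leq 9 n^{1/4}\sqrt{d_C}$, and both exponents are optimal for $n \geq 7$. For $s>-\frac12$, we also bound the relative entropy with respect to the Gaussian measure almost linearly in $d_C$, provided $d_C \leq \frac14$. This answers a question of Marsiglietti and Pandey.
\end{abstract}

\section{Introduction}

Convexity often turns an inequality between two quantities into an equivalence. A classical instance is Borell's reverse H\"older inequality \cite{Bor74}. Meckes and Meckes \cite{MM} found the same phenomenon for distances between isotropic log-concave distributions (see also \cite{CG}), and Marsiglietti and Pandey \cite{MP} extended their comparisons to isotropic $s$-concave measures. For $s<0$, the $s$-concave measures include heavy tailed laws. For example, the Student distribution with $\beta$ degrees of freedom is $(-1/\beta)$-concave in every dimension.

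This article concerns a distance that is absent from these comparisons, although it is the standard one in the multidimensional central limit theorem (see, e.g., \cite{Be}). The convex set distance between probability measures $\mu$ and $\nu$ on $\R^n$ is
$$ d_C(\mu,\nu) = \sup_{K \text{ convex}} |\mu(K)-\nu(K)|. $$
If $\mu$ and $\nu$ have densities $f$ and $g$, their total variation distance (half of the one in \cite{MM}, \cite{MP}) is
$$ d_{TV}(\mu,\nu) = \sup_{S \text{ Borel}} |\mu(S)-\nu(S)| = 1 - \int \min(f,g)\,dx, $$
and their relative entropy is
$$ D(\mu||\nu) = \int f \log\frac{f}{g}\,dx. $$
We call $1-d_{TV}$ the overlap of the two measures. It is the least sum of the two error probabilities of a test between $\mu$ and $\nu$, while $1-d_C$ is the same quantity for tests with a convex acceptance or rejection region. All three distances are affine invariant, and
$$ d_C \leq d_{TV}, \qquad \log\frac{1}{1-d_{TV}^2} \leq D, $$
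the second relation being the Bretagnolle--Huber inequality.

In general $d_C$ is much weaker than $d_{TV}$, since weak convergence to an absolutely continuous limit already implies convergence in $d_C$ \cite{RR}. For uniform measures on convex bodies, on the other hand, the two distances are equal. One may therefore ask whether they are equivalent for log-concave or $s$-concave measures, and at what cost in the dimension.

We answer this question up to universal constants. Set
\begin{equation}\label{A}
A_{n,s} = \sqrt{n + n^2|s|(1+|s|)}.
\end{equation}
Theorems \ref{upper} and \ref{lower} show that for all $n \geq 7$, $s \in [-1,0]$ and $\tau \in (0,1)$,
\begin{equation}\label{main}
\inf_{\substack{\mu,\nu \ s\text{-concave on } \R^n \\ d_{TV}(\mu,\nu) \geq \tau}} d_C(\mu,\nu) \ \asymp \ \min\left\{1, \frac{1}{A_{n,s}}\log\frac{1}{1-\tau^2}\right\},
\end{equation}
where $\asymp$ hides universal factors. The lower bound on $d_C$ holds for all $n \geq 1$ and $s \in (-\infty,0]$, with no isotropy or moment assumption. For log-concave measures we obtain
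$$ d_{TV}(\mu,\nu) \leq 9\, n^{1/4}\sqrt{d_C(\mu,\nu)}. $$

At the other end of the range of $\tau$, there is a threshold for separating measures by convex sets (Corollary \ref{threshold}). Two log-concave measures with overlap $e^{-\lambda}$, $\lambda \gg \sqrt{n}$, are almost perfectly separated by a convex set. If $\lambda \ll \sqrt{n}$, there is an isotropic, uniformly log-concave measure whose overlap with the standard Gaussian measure $\gamma_n$ is at most $e^{-\lambda}$, and which nevertheless gives every convex set its Gaussian mass up to $o(1)$. For fixed $s \in [-1,0)$, the threshold moves from $\sqrt{n}$ to $n$.

Convex sets also control relative entropy. For isotropic $s$-concave $\mu$, the bound of \cite{MP} on $D(\mu||\gamma_n)$ is a power of $d_{TV}(\mu,\gamma_n)$. Its exponent depends on an auxiliary parameter and tends to $0$ as $s \to -\frac12$, and it is asked there whether this dependence can be removed. Theorem \ref{entropy} gives the rate $\Delta\log(1/\Delta)$ for every $s \in (-\frac12,0]$, in terms of the smaller distance $\Delta = d_C(\mu,\gamma_n)$, as soon as $\Delta \leq \frac14$.

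Let us describe the closest earlier work. In dimension one and for $\nu=\gamma_1$, Brehm, Hinow, Vogt and Voigt \cite{BHVV} bounded total variation in terms of the Kolmogorov distance. In higher dimension, decomposing a log-density into its convex level sets is a known device in the analysis of the log-concave maximum likelihood estimator \cite{CDSS}, \cite{KDR}. Our lower bound on $d_C$ combines this device with the concentration of information \cite{BM}, \cite{FLM}.

Most of the work lies in the opposite bound, where all convex sets must be handled at once. We first perturb a Gaussian density in fixed dimension by bumps with random signs. We then show that, on taking $N$-fold products, the convex set distance grows by a factor of order at most $\sqrt{N}$, whereas the triangle inequality only gives $N$. The key is Proposition \ref{tensor}, which bounds the effect of the perturbation on a convex set by the effect of a dilation. Derivatives under dilation were used as a notion of influence for symmetric convex sets in \cite{DNS}, and were compared with Gaussian entropy for log-concave functions in \cite{DP}.

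Section 2 collects the facts we need about convex measures and constructs the perturbation. Section 3 states and proves the main results.

\section{Preliminaries on convex measures}

All measures on $\R^n$ are absolutely continuous probability measures. The letters $c, C, c_1, \dots$ denote positive universal constants, and $c,C$ may change from line to line. We write $B(R)$ for the centered Euclidean ball of radius $R$, and $\phi$ for the standard Gaussian density in the relevant dimension.

\subsection{Definition}

A measure $\mu$ on $\R^n$ is $s$-concave, $s \in [-\infty,0]$, if
\begin{equation}\label{s-concave}
\mu((1-\lambda)S + \lambda S') \geq \left((1-\lambda)\mu(S)^s + \lambda\mu(S')^s\right)^{1/s}
\end{equation}
for all $\lambda \in (0,1)$ and all compact sets $S,S'$ of positive measure. The right-hand side is read as a geometric mean for $s=0$ (log-concave measures) and as a minimum for $s=-\infty$ (convex measures). These classes grow as $s$ decreases, and they are stable under taking marginals.

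By Borell's theorem \cite{Bor74}, \cite{Bor75}, $\mu$ is log-concave if and only if it has a density $e^{-V}$ with $V$ convex. For $s<0$, it is $s$-concave if and only if it has a density $V^{-(n+1/|s|)}$ with $V \colon \R^n \to (0,+\infty]$ convex. In all cases the density is quasi-concave, that is, its superlevel sets are convex.

The following lemma produces $s$-concave measures from log-concave ones.

\begin{lemma}\label{mixture}
Let $\beta \geq 1$. Let $Y$ be a random vector in $\R^n$ with a positive log-concave density, and let $T$ be independent of $Y$ with density $r^{\beta-1}e^{-r}/\Gamma(\beta)$ on $(0,\infty)$. Then $Y/T$ is $(-1/\beta)$-concave.
\end{lemma}

\begin{proof}
By a theorem of Ball \cite{Ba} (see \cite[Section 2.5]{BGVV} for functions that are not even), if $\Psi$ is positive, integrable and log-concave and $q \geq 1$, then $z \mapsto (\int_0^\infty r^{q-1}\Psi(rz)\,dr)^{-1/q}$ is convex. Let $g$ be the density of $Y$, and take $\Psi(y,r) = g(y)e^{-|r|}$ and $q=n+\beta$. The density of $Y/T$ at $x$ is $\Gamma(\beta)^{-1}\int_0^\infty r^{q-1}\Psi(rx,r)\,dr$, so it has the form $V(x)^{-(n+\beta)}$ with $V$ convex.
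\end{proof}

\subsection{Concentration inequalities}

The quantity $A_{n,s}$ in \eqref{A} comes from the following result of Fradelizi, Li and Madiman.

\begin{lemma}[\cite{FLM}]\label{varent}
Let $s \in (-\infty,0]$ and $\kappa = \frac{s}{1-sn}$. If $X$ is $s$-concave in $\R^n$ with density $f$, then
$$ \Var(\log f(X)) \leq \sum_{i=1}^n \frac{1}{(1+i\kappa)^2}, \qquad \log\|f\|_\infty - \E[\log f(X)] \leq \sum_{i=1}^n \frac{1}{1+i\kappa}. $$
\end{lemma}

For $s=-1/\beta$, the numbers $(1+i\kappa)^{-1}$ are $\frac{n+\beta}{\beta+j}$, $0 \leq j \leq n-1$. Comparing the sums with integrals gives
\begin{equation}\label{var}
\Var(\log f(X)) \leq (1+n|s|)^2 + n(1+n|s|) \leq 3A_{n,s}^2,
\end{equation}
and, when $s \geq -\frac12$,
\begin{equation}\label{sup}
\log\|f\|_\infty - \E[\log f(X)] \leq Cn\log(2+n|s|).
\end{equation}

The next statement is a form of Borell's lemma \cite{Bor74}. We include the short proof.

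\begin{lemma}\label{tail}
Let $s \in (-\frac12,0]$ and let $X$ be $s$-concave in $\R^n$. If $p = \P(|X|>r) \leq \frac13$, then
$$ \E[(|X|^2-r^2)_+] \leq \frac{C r^2 p}{1+2s}. $$
\end{lemma}

\begin{proof}
Replacing $s$ by $\min(s,-\frac14)$, we may assume $s \leq -\frac14$. Let $t>1$ be such that $p_t = \P(|X|>tr) > 0$. The set $\{|x|>r\}$ contains $\frac{2}{t+1}\{|x|>tr\} + \frac{t-1}{t+1}B(r)$. Since $1-p \geq 2p$, inequality \eqref{s-concave} gives
$$ p^s \leq \frac{2}{t+1}\,p_t^s + (1-p)^s \leq \frac{2}{t+1}\,p_t^s + 2^{-1/4}p^s. $$
Hence $p_t \leq Cp\,t^{-1/|s|}$. Now use $\E[(|X|^2-r^2)_+] = 2r^2\int_1^\infty t\,p_t\,dt$.
\end{proof}

The last lemma of this subsection is needed only for Theorem \ref{entropy}(ii). Its first part is due to Bobkov and Madiman. Its second part is the concentration form of the Kannan--Lov\'asz--Simonovits conjecture, proved in the recent preprints \cite{BKL}, \cite{SZ}.

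\begin{lemma}[\cite{BM}, \cite{BKL}, \cite{SZ}]\label{kls}
Let $X$ be log-concave in $\R^n$ with density $f$, and let $t>0$. Then
$$ \P\left(|\log f(X) - \E[\log f(X)]| \geq t\sqrt{n}\right) \leq Ce^{-ct}. $$
If $\E[\langle X,\theta\rangle^2] \leq \sigma^2$ for all unit vectors $\theta$, and $r$ is a median of $|X|$, then $\P(|X| \geq r+t\sigma) \leq Ce^{-ct}$.
\end{lemma}

\subsection{A perturbation with small integrals over convex sets}

\begin{lemma}\label{bumps}
For every integer $M \geq 1$, there is a smooth function $\psi$ on $\R^6$, supported in $[0,1]^6$ and orthogonal to all polynomials of degree at most $2$, such that
$$ \|\psi\|_\infty \leq M^{-2}, \quad \|\psi\|_{C^2} \leq C, \quad \int\psi^2 \geq cM^{-4}, \quad \sup_{K \text{ convex}}\left|\int_K\psi\right| \leq CM^{-4}. $$
\end{lemma}

\begin{proof}
Fix a nonzero smooth function $b$, compactly supported in $(0,1)^6$, with $|b| \leq 1$ and orthogonal to the polynomials of degree at most $2$. A small multiple of a third derivative of a bump function will do. Set
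$$ \psi(u) = M^{-2}\sum_{k \in \{0,\dots,M-1\}^6}\epsilon_k\, b(Mu-k), $$
where the $\epsilon_k$ are independent uniform signs. All the properties except the last hold for every choice of signs. For the last one, it suffices to consider nonempty compact convex sets $K \subset [0,1]^6$. Let $v(K)$ be the vector with coordinates $\int_K b(Mu-k)\,du$, so that $\int_K\psi = M^{-2}\langle\epsilon,v(K)\rangle$.

Let $K,K'$ be at Hausdorff distance at most $r$, and let $P$ be an open cube of side $h$. By monotonicity of surface area for convex bodies, the part of $\partial(K+B(\varrho))$ lying in $P$ has area at most $12h^5$, for each $\varrho>0$. Integrating over $\varrho \in (0,r)$, and then exchanging $K$ and $K'$, we get
$$ \vol((K \triangle K') \cap P) \leq 24rh^5. $$
Taking $h=1/M$ and $h=1$, we see that $v(K)-v(K')$ has $\ell^\infty$ norm at most $24rM^{-5}$ and $\ell^1$ norm at most $24r$. Its Euclidean norm is therefore at most $24rM^{-5/2}$.

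By Bronshtein's theorem \cite{Br}, our family of convex sets has a $\sqrt{6}\,2^{-j}$-net $\mathcal{N}_j$ in the Hausdorff distance with $\log|\mathcal{N}_j| \leq C2^{5j/2}$. We let $\mathcal{N}_0$ consist of the single set $\{0\}$, for which $v=0$. Let $K_j \in \mathcal{N}_j$ be nearest to $K$, and choose $J$ with $M^2 \leq 2^J < 2M^2$. Then
$$ |\langle\epsilon,v(K)\rangle| \leq C2^{-J} + \sum_{j=1}^J|\langle\epsilon,v(K_j)-v(K_{j-1})\rangle|. $$
At most $|\mathcal{N}_j||\mathcal{N}_{j-1}|$ vectors occur at level $j$. The maximal inequality for subgaussian variables gives
$$ \E\left[\sup_K|\langle\epsilon,v(K)\rangle|\right] \leq CM^{-2} + CM^{-5/2}\sum_{j=1}^J 2^{-j}\,2^{5j/4} \leq CM^{-2}. $$
Some choice of signs thus has the last property.
\end{proof}

We add one coordinate, so that the perturbation will remain visible after a random dilation. Fix a smooth $\chi \geq 0$, compactly supported in $(1,2)$, with $\int z^6\chi(z)\,dz=1$. For $x=(y,z) \in \R^6 \times \R$ and $t \in [0,1]$, define
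\begin{equation}\label{ft}
w(x) = c_0\,\psi(y/z)\chi(z), \qquad f_t = \phi + tw.
\end{equation}
The function $w$ is supported in $B(6)$. The substitution $y=zu$ in each slice shows that $w$ is orthogonal to the polynomials of degree at most $2$, and that
\begin{equation}\label{eta}
\eta := \sup_{K \subset \R^7 \text{ convex}}\left|\int_K w\right| \leq CM^{-4}.
\end{equation}
Since $\|w/\phi\|_{C^2} \leq Cc_0$, we can fix a universal $c_0>0$ such that $|w| \leq \phi/2$, $|\nabla w| \leq \phi$, and the Hessian of $-\log f_t$ has its eigenvalues in $[\frac12,2]$. Each $f_t$ is then an isotropic log-concave density on $\R^7$, and
\begin{equation}\label{score}
\phi/2 \leq f_t \leq 2\phi, \qquad |\Div(xf_t)| \leq C(1+|x|^2)f_t.
\end{equation}

If $G \colon B(6) \to [r_0,r_1]$ is convex and $\vartheta$ is of class $C^1$, then
\begin{equation}\label{cake}
\left|\int\vartheta(G)\,w\right| \leq \eta\int_{r_0}^{r_1}|\vartheta'(r)|\,dr.
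\end{equation}
Indeed, $\vartheta(G) = \vartheta(r_1) - \int_{r_0}^{r_1}\vartheta'(r)1_{\{G \leq r\}}\,dr$ and $\int w=0$.

\subsection{Convex sets under product measures}

Fix $t \in [0,1]$ and write $f=f_t$. For a bounded function $m \geq 0$ on $\R^7$ with $p=\int mf>0$, set
$$ \Ent(m) = \int m\log\frac{m}{p}\,f, \qquad I(m) = \int m\,\Div(xf) = \left.\frac{d}{du}\right|_{u=0}\int m(e^{-u}x)f(x)\,dx. $$
The last identity follows by a change of variables, and needs no regularity of $m$.

\begin{lemma}\label{block}
There are universal constants $c_1,C_1,C_2$ such that, for every bounded log-concave function $m$ on $\R^7$ with $p=\int mf>0$,
$$ \left|\int mw\right| \leq C_1\eta\,\big(I(m)+C_2\Ent(m)\big) + \eta\,1_{\{\Ent(m)>c_1p\}}\sup_{B(6)}m. $$
\end{lemma}

\begin{proof}
By homogeneity, assume $p=1$. Write $\Ent(m)=\eps^2$.

Suppose first that $\eps^2 \leq c_1$, where $c_1$ is small enough for the estimates below. Pinsker's inequality and \eqref{score} give $\int_{B(9)}|m-1| \leq C\eps$. For $x \in B(8)$, we average the inequality
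$$ m(x) \geq \min(m(x+h),m(x-h)) \geq 1-|m(x+h)-1|-|m(x-h)-1| $$
over $h \in B(1)$, and obtain $m(x) \geq 1-C\eps$. For $x \in B(7)$, we average
$$ m(x+h) \geq \sqrt{m(x)m(x+2h)} \geq \sqrt{m(x)(1-C\eps)} $$
over $h \in B(\frac12)$, and obtain $m(x) \leq 1+C\eps$.

Thus the convex function $G=\log(m(0)/m)$ vanishes at $0$ and satisfies $|G| \leq C\eps$ on $B(7)$. Let $v$ be a subgradient of $G$ at $0$, and let $U(x)=G(x)-\langle v,x\rangle$. Then $|v| \leq C\eps$, the function $U$ is convex and nonnegative on $\R^7$, and $U \leq C\eps$ on $B(7)$. With $\vartheta(r)=e^{-r}-1+r$, we have
$$ m = m(0)\,\big(1-\langle v,x\rangle-U+\vartheta(G)\big) \quad \text{on } B(6). $$
Since $w$ is orthogonal to affine functions, \eqref{cake} yields
\begin{equation}\label{b1}
\left|\int mw\right| \leq C\eta\Big(\sup_{B(6)}U+\eps^2\Big).
\end{equation}

We next bound $U$. Since $f$ is centered and satisfies \eqref{score},
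$$ \frac{1}{m(0)} = \int e^{-\langle v,x\rangle}f - \int e^{-\langle v,x\rangle}(1-e^{-U})f \leq 1+C\eps^2-c\int_{B(7)}U. $$
By convexity, $U(x)$ is at most the average of $U$ over $x+B(1)$. Therefore
\begin{equation}\label{b2}
\log m(0) \geq 1-\frac{1}{m(0)} \geq c\sup_{B(6)}U-C\eps^2.
\end{equation}
On the other hand, for $\lambda \in (0,1)$, log-concavity gives
$$ m(\lambda x) \geq m(x)^\lambda m(0)^{1-\lambda} \geq m(x)+(1-\lambda)\,m(x)\log\frac{m(0)}{m(x)}. $$
Integrating against $f$ and letting $\lambda \to 1$, we get
\begin{equation}\label{b3}
I(m) \geq \log m(0)-\eps^2.
\end{equation}
Inequalities \eqref{b1}, \eqref{b2} and \eqref{b3} prove the lemma in this case.

Suppose now that $\eps^2>c_1$. The superlevel sets of $m$ are convex, so $|\int mw| \leq \eta\sup_{B(6)}m$. The variational formula for entropy gives
$$ \frac14\int|x|^2mf \leq \eps^2+\log\int e^{|x|^2/4}f \leq \eps^2+C. $$
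By \eqref{score}, $|I(m)| \leq C(1+\eps^2) \leq C(1+1/c_1)\eps^2$. Hence $I(m)+C_2\Ent(m) \geq 0$ if $C_2$ is large enough, which completes the proof.
\end{proof}

Let $n \geq 7$, and write $n=7N+n_0$ with $0 \leq n_0 \leq 6$. Let $\rho_t$ be the law on $\R^n$ of $Y=(Y_0,Y_1,\dots,Y_N)$, where the components are independent, $Y_0$ is standard Gaussian in $\R^{n_0}$, and $Y_1,\dots,Y_N$ have density $f_t$. In particular, $\rho_0=\gamma_n$. For $K \subset \R^n$ convex, define
$$ \mathcal{I}_t(K) = \left.\frac{d}{du}\right|_{u=0}\rho_t(e^uK). $$
A change of variables gives
\begin{equation}\label{russo}
\mathcal{I}_t(K) = \E\left[1_K(Y)\left(n_0-|Y_0|^2+\sum_{i=1}^N\frac{\Div(xf_t)}{f_t}(Y_i)\right)\right].
\end{equation}
The inner bracket is a sum of $N+1$ independent centered variables, with bounded variances by \eqref{score}. Therefore
\begin{equation}\label{sqrtn}
|\mathcal{I}_t(K)| \leq C\sqrt{n}.
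\end{equation}

The constants in the following inequality do not depend on the dimension.

\begin{prop}\label{tensor}
For every convex set $K \subset \R^n$ and every $t \in [0,1]$,
$$ \left|\frac{d}{dt}\rho_t(K)\right| \leq C_1\eta\,\big(\mathcal{I}_t(K)+C\big). $$
\end{prop}

\begin{proof}
We may assume that $K$ is closed and that $p=\rho_t(K)>0$. For $1 \leq i \leq N$, let $m_i(x)=\P(Y \in K \mid Y_i=x)$, defined by integrating out the other components. By Pr\'ekopa's theorem, $m_i$ is log-concave. It takes values in $[0,1]$, and $\int m_if=p$. By the product rule and \eqref{russo},
$$ \frac{d}{dt}\rho_t(K) = \sum_{i=1}^N\int m_iw, \qquad \sum_{i=1}^N I(m_i) \leq \mathcal{I}_t(K)+6. $$
Relative entropy with respect to a product measure is superadditive. Applied to $\rho_t$ conditioned on $K$, this gives
\begin{equation}\label{superadd}
\sum_{i=1}^N\Ent(m_i) \leq p\log\frac1p \leq 1.
\end{equation}
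Let $\mathcal{B}$ be the set of indices $i$ with $\Ent(m_i)>c_1p$. In view of Lemma \ref{block}, it remains to show that $\sum_{i \in \mathcal{B}}\sup_{B(6)}m_i \leq C$.

We claim that for $i \neq j$ and $x,x' \in B(6)$,
\begin{equation}\label{two}
m_i(x)\,m_j(x') \leq Cp.
\end{equation}
Let $m_{ij}$ be the conditional probability of $K$ given $(Y_i,Y_j)$. It is log-concave with values in $[0,1]$, so
$$ m_{ij}\left(\frac{x+Y_i}{2},\frac{Y_j+x'}{2}\right) \geq \sqrt{m_{ij}(x,Y_j)\,m_{ij}(Y_i,x')} \geq m_{ij}(x,Y_j)\,m_{ij}(Y_i,x'). $$
By independence, the right-hand side has expectation $m_i(x)m_j(x')$. The density of $(x+Y_i)/2$ at a point $\zeta$ is
$$ 2^7f(2\zeta-x) \leq 2^7\,\frac{f(\zeta)^2}{f(x)} \leq Cf(\zeta), $$
by log-concavity and \eqref{score}. The same bound holds for $(Y_j+x')/2$. The left-hand side therefore has expectation at most $Cp$, which proves \eqref{two}.

By \eqref{two}, we have $\sup_{B(6)}m_i \leq C\sqrt{p}$ for all indices $i$ except at most one. By \eqref{superadd}, $|\mathcal{B}| \leq c_1^{-1}\log(1/p)$. We conclude that
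$$ \sum_{i \in \mathcal{B}}\sup_{B(6)}m_i \leq 1+C\sqrt{p}\,\log\frac1p \leq C. $$
\end{proof}

\section{Main results and proofs}

We begin with an elementary lemma, which is the source of our lower bounds on $d_C$.

\begin{lemma}\label{level}
Let $\mu$ and $\nu$ have quasi-concave densities $f$ and $g$. Let $\Phi \colon [-\infty,\infty] \to [r_0,r_1]$ be continuous and nondecreasing. Then
$$ \int(f-g)\big(\Phi(\log f)-\Phi(\log g)\big) \leq 2(r_1-r_0)\,d_C(\mu,\nu), $$
and the integrand is nonnegative.
\end{lemma}

\begin{proof}
The sets $K_r=\{\Phi(\log f)>r\}$ are convex, and
$$ \int(f-g)\,\Phi(\log f) = \int_{r_0}^{r_1}(\mu(K_r)-\nu(K_r))\,dr. $$
The term $\Phi(\log g)$ is treated in the same way. The integrand is nonnegative because $\Phi$ is nondecreasing.
\end{proof}

The first theorem reverses the inequality $d_C \leq d_{TV}$. Only one of the two measures needs to be $s$-concave.

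\begin{theorem}\label{upper}
Let $n \geq 1$ and $s \in (-\infty,0]$. Let $\mu$ be $s$-concave on $\R^n$, and let $\nu$ have a quasi-concave density. Then
$$ d_{TV}(\mu,\nu) \leq 9\sqrt{A_{n,s}\,d_C(\mu,\nu)}, $$
and, for a universal constant $c>0$,
$$ d_C(\mu,\nu) \geq c\min\left\{1,\frac{1}{A_{n,s}}\log\frac{1}{1-d_{TV}(\mu,\nu)^2}\right\}. $$
\end{theorem}

\begin{proof}
Write $A=A_{n,s} \geq 1$, $\tau=d_{TV}(\mu,\nu)$ and $\ell=-\log(1-\tau^2)$. Let $f,g$ be the densities of $\mu,\nu$. All expectations are taken under $\mu$. On $\{f>0\}$, set
$$ a=\E[\log f], \qquad Q=1+\frac{(\log f-a)^2}{A^2}, \qquad H=\left(\log\frac fg\right)_+ \in [0,\infty]. $$
Then $\E[e^{-H}]=1-\tau$, and $\E[Q] \leq 4$ by \eqref{var}.

We apply Lemma \ref{level} to $\Phi(r)=\arctan\frac{r-a}{A}$. For $r \in [\log f-A,\log f]$, we have $\Phi'(r) \geq \frac{1}{3AQ}$. Keeping only the region $\{f>g\}$, where $f-g=f(1-e^{-H})$, we obtain
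$$ \E\left[\frac{(1-e^{-H})\min(H,A)}{3AQ}\right] \leq 2\pi\,d_C(\mu,\nu). $$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\E\left[\sqrt{(1-e^{-H})\min(H,A)}\right]^2 \leq 24\pi A\,d_C(\mu,\nu).
\end{equation}
Since $\min(H,A) \geq 1-e^{-H}$, the left-hand side is at least $\tau^2$. This proves the first inequality. It also proves the second when $\ell \leq 2$, because then $\tau^2=1-e^{-\ell} \geq \ell/3$.

Suppose that $\ell>2$. Since $\E[e^{-H}] \leq e^{-\ell}$, Markov's inequality shows that $H \geq \ell-\log 2 \geq \ell/2$ with probability at least $\frac12$. The left-hand side of \eqref{cs} is then at least $\min(\ell,A)/16$, and the second inequality follows.
\end{proof}

Next, we show that Theorem \ref{upper} is optimal in the dimension, the convexity parameter and the total variation distance simultaneously. This completes the proof of \eqref{main}.

\begin{theorem}\label{lower}
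Let $n \geq 7$, $s \in [-1,0]$ and $\tau \in (0,1)$. There exist $s$-concave measures $\mu,\nu$ on $\R^n$ such that $d_{TV}(\mu,\nu) \geq \tau$ and
$$ d_C(\mu,\nu) \leq C\min\left\{1,\frac{1}{A_{n,s}}\log\frac{1}{1-\tau^2}\right\}. $$
If $s=0$ and $1-\tau^2 \geq e^{-cn}$, one can take $\nu=\gamma_n$, and $\mu$ isotropic with a smooth density $e^{-V}$ satisfying $\frac12\,\mathrm{Id} \leq \nabla^2V \leq 2\,\mathrm{Id}$. Here $c,C>0$ are universal constants.
\end{theorem}

\begin{proof}
Fix an integer $M \geq 1$, to be chosen at the end, and let $\rho_t$ be the corresponding measures of Section 2.4. If $s<0$, let $\beta=1/|s| \geq 1$ and let $T$ be as in Lemma \ref{mixture}. If $s=0$, let $\beta=\infty$ and $T=1$. Let $\mu_t$ be the law of $Y/T$, where $Y$ has law $\rho_t$ and is independent of $T$. By Lemma \ref{mixture}, $\mu_t$ is $s$-concave. We take $\mu=\mu_1$ and $\nu=\mu_0$.

\medskip
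\emph{The convex set distance.} Let $K$ be convex. Since $\mu_t(K)=\E[\rho_t(TK)]$, Proposition \ref{tensor} gives
$$ |\mu_1(K)-\mu_0(K)| \leq C_1\eta\int_0^1\big(\E[\mathcal{I}_t(TK)]+C\big)\,dt. $$
By \eqref{sqrtn}, $\E[\mathcal{I}_t(TK)] \leq C\sqrt{n}$. When $s<0$, averaging over $T$ gives a second bound. The density $g(u)=e^{\beta u-e^u}/\Gamma(\beta)$ of $\log T$ is unimodal, and $h(u)=\rho_t(e^uK)$ takes values in $[0,1]$. By integration by parts and Stirling's formula,
$$ \E[\mathcal{I}_t(TK)] = \int gh' = -\int g'h \leq \max g = \frac{\beta^\beta e^{-\beta}}{\Gamma(\beta)} \leq \sqrt{\beta}. $$
Since $|s| \leq 1$, we have $A_{n,s}^2 \leq 3n^2/\min(n,\beta)$. Together with \eqref{eta}, these estimates give
\begin{equation}\label{small}
d_C(\mu,\nu) \leq CM^{-4}\sqrt{\min(n,\beta)} \leq \frac{CnM^{-4}}{A_{n,s}}.
\end{equation}

\medskip
\emph{The total variation distance.} Write $d=d_{TV}(\mu,\nu)$. For $1 \leq i \leq N$, write the $i$-th block of a point of $\R^n$ as $(y_i,z_i) \in \R^6 \times \R$, and set $\Theta_i=y_i/z_i$. These ratios are unchanged by dilations. By \eqref{ft}, under $\mu_t$ they are independent with common density
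$$ \int_\R|z|^6f_t(zu,z)\,dz = q(u)+tc_0\psi(u), $$
where $q$ is the standard Cauchy density on $\R^6$. Note that $q$ is bounded above and below by positive constants on $[0,1]^6$.

From now on, expectations are taken under $\mu_0$. The variables $\xi_i=c_0\psi(\Theta_i)/q(\Theta_i)$ are independent and centered, and $|\xi_i| \leq \frac12$ because $|w| \leq \phi/2$. By Lemma \ref{bumps}, their variance $\sigma^2$ satisfies $\sigma^2 \geq cM^{-4}$, and $|\xi_i| \leq C\sigma$. The likelihood ratio of $(\Theta_1,\dots,\Theta_N)$ is $\Lambda=\prod_i(1+\xi_i)$, so that
$$ d \geq \tfrac12\E[|\Lambda-1|] = 1-\E[\min(\Lambda,1)]. $$

Suppose that $N\sigma^2 \leq 1$, and let $S=\sum_i\xi_i$. Then
$$ \E[(\Lambda-1)S]=N\sigma^2, \quad \E[(\Lambda-1)^2]=(1+\sigma^2)^N-1 \leq 2N\sigma^2, \quad \E[S^4] \leq C(N\sigma^2)^2. $$
Two applications of the Cauchy--Schwarz inequality give
$$ (N\sigma^2)^2 \leq \E[|\Lambda-1|]\;\E[|\Lambda-1|S^2] \leq Cd\,(N\sigma^2)^{3/2}. $$
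Hence $d^2 \geq cN\sigma^2$.

Suppose that $N\sigma^2>1$. Since $\sqrt{1+r} \leq 1+\frac r2-\frac{r^2}{16}$ for $|r| \leq \frac12$, we have
$$ 1-d \leq \E[\sqrt{\Lambda}] \leq e^{-N\sigma^2/16}. $$
In particular $d \geq 1-e^{-1/16}$, and in this range the ratio $\log(1-d^2)/\log(1-d)$ is bounded below by a positive constant.

As $N \geq n/13$, in both cases there is a universal $c_2>0$ such that
\begin{equation}\label{large}
\log\frac{1}{1-d^2} \geq c_2nM^{-4}.
\end{equation}

\medskip
\emph{The choice of $M$.} Let $\ell=-\log(1-\tau^2)$. If $\ell \leq c_2n$, take the largest $M$ with $c_2nM^{-4} \geq \ell$. Then $d \geq \tau$ by \eqref{large}. Moreover $c_2nM^{-4} \leq 16\ell$, so \eqref{small} and the trivial bound $d_C \leq 1$ give the stated estimate. For $s=0$, we have $\nu=\gamma_n$ and $\mu=\rho_1$, which has the additional properties claimed.

If $\ell>c_2n$, then $\ell/A_{n,s} \geq c_2/\sqrt{3}$, and it suffices to take the uniform measures on two disjoint balls.
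\end{proof}

\begin{remark}
Some restriction on $n$ is needed in Theorem \ref{lower}. Up to logarithmic factors, a log-concave density on the line is within $k^{-2}$ in $L^1$ of a piecewise linear function with $k$ pieces \cite{ChDSS}. So $d_{TV} \leq C(k\,d_C+k^{-2})$ up to such factors, and the exponent $\frac12$ can be replaced by any exponent below $\frac23$ when $n=1$ and $s=0$. We do not determine the optimal rates for $2 \leq n \leq 6$.
\end{remark}

\begin{remark}
For fixed $s \in (-\infty,-1)$, the $(-1)$-concave examples show that the second inequality of Theorem \ref{upper} remains optimal in $n \geq 7$ and $d_{TV}$. We do not claim that its dependence on $s$ is optimal in this range.

For $s=-\infty$, no comparison holds, even on the line. Let $N$ be even and $a$ large. Set $x_0=1$ and $x_{j+1}=x_je^{a4^j/N}$ for $0 \leq j<N$. Let $V,W$ be continuous and piecewise linear on $[1,x_N]$, with $V(1)=W(1)=1$. On $[x_j,x_{j+1}]$, let $V$ have slope $a4^j$, and let $W$ have slope $2a4^j$ for $j$ even and $\frac23a4^j$ for $j$ odd. Both functions are convex. As $a \to \infty$, the integrals of $1/V$ over these intervals tend to $\frac1N$, and those of $1/W$ tend alternately to $\frac{1}{2N}$ and $\frac{3}{2N}$. After normalization, $1/V$ and $1/W$ are thus densities of convex measures with $d_{TV} \geq \frac15$ and $d_C \leq \frac4N$.
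\end{remark}

We can now locate the threshold at which convex sets separate $s$-concave measures.

\begin{coro}\label{threshold}
Let $s_n \in [-1,0]$ and $\lambda_n>0$. Consider pairs $\mu_n,\nu_n$ of $s_n$-concave measures on $\R^n$ with overlap at most $e^{-\lambda_n}$.
\begin{enumerate}
\item[(i)] If $\lambda_n/A_{n,s_n} \to \infty$, then $d_C(\mu_n,\nu_n) \to 1$ for every such sequence of pairs.
\item[(ii)] If $\lambda_n/A_{n,s_n} \to 0$, then $d_C(\mu_n,\nu_n) \to 0$ for some such sequence of pairs.
\end{enumerate}
\end{coro}

\begin{proof}
Part (ii) is Theorem \ref{lower} with $\tau=1-e^{-\lambda_n}$. For (i), drop the index $n$, and let $f,g$ be the densities. By symmetry, assume $a=\int f\log f \geq \int g\log g$. Consider the convex set $K=\{\log f \geq a-\lambda/4\}$. By \eqref{var} and Chebyshev's inequality, both $1-\mu(K)$ and $\nu(\log g>a+\lambda/4)$ are at most $48A_{n,s}^2/\lambda^2$. On $K \cap \{\log g \leq a+\lambda/4\}$ we have $g \leq e^{\lambda/2}\min(f,g)$. Therefore
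$$ \mu(K)-\nu(K) \geq 1-\frac{96A_{n,s}^2}{\lambda^2}-e^{-\lambda/2} \longrightarrow 1. $$
\end{proof}

We finally turn to relative entropy. It can be infinite for two arbitrarily close log-concave measures, so, as in \cite{MM} and \cite{MP}, we take the Gaussian measure as reference.

\begin{theorem}\label{entropy}
Let $s \in (-\frac12,0]$, and let $\mu$ be an $s$-concave measure on $\R^n$ with $\Delta=d_C(\mu,\gamma_n) \in (0,\frac14]$. There is a universal constant $C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] We have
$$ D(\mu||\gamma_n) \leq \frac{C}{1+2s}\left(n\log(2+n|s|)+\log\frac1\Delta\right)\Delta. $$
\item[(ii)] If $\mu$ is log-concave, then
$$ D(\mu||\gamma_n) \leq C\left(\sqrt{n}+\log\frac1\Delta\right)\Delta\log\frac1\Delta. $$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ have law $\mu$ and density $f$. Set $u=\log(1/\Delta)>1$ and
$$ F=\log f+\frac n2\log(2\pi e), \qquad G=\log\phi+\frac n2\log(2\pi e)=\frac{n-|x|^2}{2}. $$
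Let $L \geq C(\sqrt{nu}+u)$, with $C$ so large that the standard chi-square tail bound gives
\begin{equation}\label{chi}
\gamma_n(|G|>L-1) \leq \Delta/4.
\end{equation}
Let $\Phi(r)=\max(-L,\min(r,L))$, and write $D(\mu||\gamma_n)=\int E$, where $E=f\log(f/\phi)-f+\phi \geq 0$.

Where $f \geq \phi$, we have
$$ E \leq (f-\phi)(F-G) \leq (f-\phi)(\Phi(F)-\Phi(G))+f\,(F-L)_++f\,(-G-L)_+. $$
Where $f<\phi$, we have
$$ E \leq \frac{(\phi-f)^2}{\phi} \leq (\phi-f)\min(1,G-F). $$
This is at most $(f-\phi)(\Phi(F)-\Phi(G))$ if $|G| \leq L-1$, and at most $\phi$ otherwise. By Lemma \ref{level} and \eqref{chi},
\begin{equation}\label{D}
D(\mu||\gamma_n) \leq 5L\Delta+\E[(F(X)-L)_+]+\tfrac12\E[(|X|^2-n-2L)_+].
\end{equation}

Next we locate $F(X)$. Under $\gamma_n$, the function $G$ has mean $0$ and variance $n/2$. Hence
$$ \gamma_n(F>6\sqrt{n}) \leq \gamma_n(G>3\sqrt{n})+\gamma_n(f>e^3\phi) \leq \frac{1}{18}+e^{-3}<\frac14. $$
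The set $\{F>6\sqrt{n}\}$ is convex, so its $\mu$-measure is less than $\frac12$. A mean and a median differ by at most the standard deviation, so \eqref{var} gives
\begin{equation}\label{mean}
\E[F(X)] \leq 8A_{n,s}.
\end{equation}

For (i), take $L=C(n\log(2+n|s|)+u)$. By \eqref{sup} and \eqref{mean}, $F \leq L$ almost everywhere, so the second term in \eqref{D} vanishes. Since balls are convex, \eqref{chi} gives
$$ \P(|X|^2>n+2L) \leq \tfrac54\Delta \leq \tfrac13. $$
By Lemma \ref{tail}, the third term in \eqref{D} is at most $CL\Delta/(1+2s)$. This proves (i).

For (ii), testing on slabs gives $\P(|\langle X,\theta\rangle|>2) \leq \frac13$ for every unit vector $\theta$. Thus $\E[\langle X,\theta\rangle^2] \leq C$, by Lemma \ref{tail} in dimension one. Testing on $B(\sqrt{n}+2)$, whose Gaussian measure exceeds $\frac34$, shows that the median of $|X|$ is at most $\sqrt{n}+2$. Lemma \ref{kls} and \eqref{mean} now give, for all $t>0$,
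$$ \P(F(X) \geq t\sqrt{n}) \leq Ce^{-ct}, \qquad \P(|X|^2-n \geq 2t\sqrt{n}+t^2) \leq Ce^{-ct}. $$
Take $L=t_0\sqrt{n}+t_0^2$, where $t_0$ is a large universal multiple of $u$. The last two terms in \eqref{D} are then at most
$$ C\int_{t_0}^\infty(\sqrt{n}+t)e^{-ct}\,dt \leq C\sqrt{n}\,\Delta, $$
and (ii) follows.
\end{proof}

\begin{remark}
The bound in (i) is increasing in $\Delta \in (0,\frac14]$, so $\Delta$ may be replaced by $d_{TV}(\mu,\gamma_n)$ whenever the latter is at most $\frac14$. The resulting rate is the same for all $s>-\frac12$, which answers the question of \cite{MP}. In (ii), $\sqrt{n}$ cannot be replaced by a smaller power of $n$. Indeed, for large $n$, Theorem \ref{lower} with $\tau=\frac12$ and Pinsker's inequality give an isotropic log-concave $\mu$ with $D(\mu||\gamma_n) \geq \frac12$ and $\Delta \leq C/\sqrt{n}$.
\end{remark}

\end{document}
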